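# A SHORT PROOF OF THE ERROR ESTIMATES FOR DISCRETE POLYCONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels approximated the polyconvex envelope of a function $f:\mathbb{R}^{n\times m}\to\mathbb{R}$ by a linear program on a grid of width $d$. His main theorem bounds the error by a multiple of $d^{1+\alpha}$, provided that $f\in C^{1,\alpha}_{loc}$ grows at least with the power $\min\{n,m\}$ and that an a posteriori condition holds. If $\alpha>0$ and the envelope is also in $C^{1,\alpha}_{loc}$, the Lagrange multiplier yields its derivative up to order $d^\alpha$. We derive the whole theorem from the fact that a separately affine function on a box is maximal at a vertex. The argument also replaces the unspecified radius in the original estimates by the radius used in the computation.

## 1. Introduction

Models for microstructure in elastic solids lead to variational problems of the form

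$$(M)\qquad \text{Minimize}\quad \int_\Omega f(\nabla u)\,dx\quad\text{among deformations } u \text{ with given boundary values},$$

in which $f:\mathbb{R}^{n\times m}\to\mathbb{R}$ is not quasiconvex. The effective energy density is then the quasiconvex envelope of $f$, which is seldom accessible. The polyconvex envelope $f^{pc}$ bounds it from below [B, Da]. Bartels [Ba1] approximated $f^{pc}(F)$ by a linear program on the points of a lattice that lie in a cube of radius $r$. His Theorem A estimates the error of the optimal value and of the stress obtained from the Lagrange multiplier. The purpose of this note is to give a short proof of that theorem.

The proof in [Ba1] starts from almost optimal decompositions for the exact envelope and moves them to the lattice by repeated rank-one splitting. To treat the multiplier, it represents the exact and the discrete envelope by convex functions of the minors, compares these two functions, and shows that the multiplier is a subgradient of the second. The estimates involve a radius $r'\ge r$ that is large enough to contain the decompositions and is not known in a computation. Such a radius also occurs in the later textbook version [Ba2, Theorem 9.10], as quoted in [NPPW, (3.1)], where the scheme is adapted to isotropic functions.

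We work with a single function instead, namely the affine combination of minors $\ell$ defined by the multiplier. It lies below $f$ on the lattice and outside the cube. Since it is affine in each matrix entry, it can exceed $f$ elsewhere by at most some $\varepsilon$ of order $d^{1+\alpha}$. Hence

$$\ell-\varepsilon\le f^{pc}\ \text{ everywhere},\qquad f^{pc}(F)\le \ell(F),$$

and both error estimates follow from these two inequalities. The proof uses no decomposition for the exact envelope, no interpolation error estimate and no subdifferential calculus, and it gives $r'=r$.

Several ingredients come from earlier work. The multiplier inequality (2.3) is the maximum principle of [R, CR]. Bounding $f^{pc}$ from below by affine functions of the minors is classical; see [Da], and [FHKMW, Section 3.2] for a recent account. From [Ba1] we keep the growth computation of Proposition 4.2 and the choice of difference quotients with step $d$ in Proposition 4.4. Our Lemma 3.1 is a well-known elementary fact, and it acts as a dual substitute for the splitting in [Ba1, Lemma 3.1]. What we add is the global bound in Proposition 4.1 (ii) and the deduction of the theorem from it. No result of [Ba1] is assumed.

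Section 2 describes the scheme and states the theorem. Section 3 records three elementary facts, and Section 4 contains the proof. Section 5, which is not needed for the theorem, gives a variant of the derivative estimate that involves only a seminorm of $f$.

## 2. Approximation Scheme and Main Result

We write $|\cdot|$ for the Frobenius norm, $|\cdot|_\infty$ for the maximum norm, and $B_r(G):=\{A:|A-G|_\infty<r\}$. Let $f:\mathbb{R}^{n\times m}\to\mathbb{R}$ be continuous with

$$f(A)\ge c_f|A|^p-c_f'\qquad\text{for all }A\in\mathbb{R}^{n\times m},\tag{2.1}$$

where $c_f,p>0$ and $c_f'\ge0$. The vector $T(A)\in\mathbb{R}^\tau$ lists all minors of $A$. We set $k:=\min\{n,m\}$ and fix $c_T$ such that $|T(A)|\le c_T|A|_\infty^k$ whenever $|A|_\infty\ge1$.

A function is *polyconvex* if it has the form $\hat g\circ T$ with $\hat g:\mathbb{R}^\tau\to\mathbb{R}\cup\{+\infty\}$ convex. Suprema preserve this property. Every function $h$ that is bounded below therefore has a largest polyconvex minorant, its *polyconvex envelope* $h^{pc}$.

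For $0<d\le r$ let $\mathcal{N}_{d,r}:=d\mathbb{Z}^{n\times m}\cap\overline{B_r(0)}$. Given $F\in\operatorname{conv}\mathcal{N}_{d,r}$, the scheme computes

$$f^{pc}_{d,r}(F):=\min\Big\{\sum_{A\in\mathcal{N}_{d,r}}\theta_Af(A):\ \theta_A\ge0,\ \sum_{A\in\mathcal{N}_{d,r}}\theta_A=1,\ \sum_{A\in\mathcal{N}_{d,r}}\theta_AT(A)=T(F)\Big\}.\tag{2.2}$$

This linear program is feasible (see Remark 3.1) and bounded. By linear programming duality it has a Lagrange multiplier, that is, a vector $\lambda=\lambda^F_{d,r}\in\mathbb{R}^\tau$ such that

$$f^{pc}_{d,r}(F)+\lambda\cdot\big(T(A)-T(F)\big)\le f(A)\qquad\text{for all }A\in\mathcal{N}_{d,r}.\tag{2.3}$$

Any such vector may be used below.

A *cell* is a closed cube $Z+[0,d]^{n\times m}$ with $Z\in d\mathbb{Z}^{n\times m}$. A function is *separately affine* if it is affine in each matrix entry when the other entries are fixed. As in [Ba1], let $\tilde f_d$ be the nodal interpolant of $f$, which equals $f$ on $d\mathbb{Z}^{n\times m}$ and is separately affine on every cell. Its polyconvex envelope $\tilde f_d^{pc}$ depends neither on $F$ nor on $r$.

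For an open cube $B$ and $0<\alpha\le1$ set

$$|g|_{C^{1,\alpha}(B)}:=\sup_{G,H\in B,\ G\ne H}\frac{|Dg(G)-Dg(H)|}{|G-H|^\alpha}.$$

For $\alpha=0$, the class $C^{1,0}_{loc}$ consists of the locally Lipschitz functions, and $|g|_{C^{1,0}(B)}$ is the Lipschitz constant of $g$ on $B$.

**Theorem A.** *Let $\alpha\in[0,1]$ and let $f\in C^{1,\alpha}_{loc}(\mathbb{R}^{n\times m})$ satisfy (2.1) with $p\ge k$. Let $r\ge1$, $0<d\le r$ and $F\in\operatorname{conv}\mathcal{N}_{d,r}$, and assume the a posteriori condition*

$$c_Tk|\lambda|\le pc_fr^{p-k}\qquad\text{and}\qquad c_T|\lambda|r^k-c_fr^p+c_f'\le\lambda\cdot T(F)-f^{pc}_{d,r}(F).\tag{2.4}$$

*Then*

$$f^{pc}_{d,r}(F)=f^{pc}_{d,s}(F)=\tilde f^{pc}_d(F)\qquad\text{for all }s\ge r,\tag{2.5}$$

*and*

$$0\le f^{pc}_{d,r}(F)-f^{pc}(F)\le nm\,d^{1+\alpha}|f|_{C^{1,\alpha}(B_r(0))}.\tag{2.6}$$

*If moreover $\alpha>0$ and $f^{pc}\in C^{1,\alpha}_{loc}(\mathbb{R}^{n\times m})$, then*

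$$|\lambda\cdot DT(F)-Df^{pc}(F)|\le(nm)^{3/2}d^\alpha\big(|f|_{C^{1,\alpha}(B_r(0))}+|f^{pc}|_{C^{1,\alpha}(B_d(F))}\big).\tag{2.7}$$

This is [Ba1, Theorem A] with the explicit values $r'=r$, $c_1=nm$ and $c_2=(nm)^{3/2}$.

## 3. Preliminaries

Let $g$ be polyconvex with $g\le f$ on $d\mathbb{Z}^{n\times m}$, and let $s\ge r$. If $(\theta_A)$ is feasible for $f^{pc}_{d,s}(F)$, Jensen's inequality gives $g(F)\le\sum\theta_Ag(A)\le\sum\theta_Af(A)$. Thus

$$g(F)\le f^{pc}_{d,s}(F).\tag{3.1}$$

Next let $g\in C^{1,\alpha}_{loc}(\mathbb{R}^{n\times m})$, let $B$ be an open cube, and let $A\in B$. Put $S:=Dg(A)$ if $\alpha>0$ and $S:=0$ if $\alpha=0$. The mean value theorem, or the Lipschitz condition if $\alpha=0$, gives

$$g(V)\le g(A)+S\cdot(V-A)+|g|_{C^{1,\alpha}(B)}|V-A|^{1+\alpha}\qquad\text{for all }V\in\overline B.\tag{3.2}$$

Every minor is separately affine. The following lemma exploits this on *boxes*, by which we mean products of $nm$ compact intervals.

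**Lemma 3.1.** *If $g$ is separately affine on a box $R$ and $A\in R$, then $g(A)\le g(V)$ for some vertex $V$ of $R$.*

*Proof.* An affine function on an interval is maximal at an endpoint. We can therefore move the entries of $A$ to endpoints, one after another, without decreasing $g$. $\square$

**Remark 3.1.** The set $\operatorname{conv}\mathcal{N}_{d,r}$ is a box with vertices in $\mathcal{N}_{d,r}$. By the lemma, $\mu\cdot T(F)\le\max_{V\in\mathcal{N}_{d,r}}\mu\cdot T(V)$ for every $\mu\in\mathbb{R}^\tau$. Hence $T(F)\in\operatorname{conv}T(\mathcal{N}_{d,r})$, so (2.2) is feasible.

## 4. Proof of Theorem A

We assume the hypotheses of the first part of the theorem and define

$$\ell(A):=f^{pc}_{d,r}(F)+\lambda\cdot\big(T(A)-T(F)\big),\qquad \varepsilon:=nm\,d^{1+\alpha}|f|_{C^{1,\alpha}(B_r(0))}.$$

The function $\ell$ is polyconvex and separately affine, with $\ell(F)=f^{pc}_{d,r}(F)$ and $D\ell(F)=\lambda\cdot DT(F)$.

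**Proposition 4.1.** *(i) If $A\in d\mathbb{Z}^{n\times m}$ or $|A|_\infty\ge r$, then $\ell(A)\le f(A)$.*

*(ii) For every $A\in\mathbb{R}^{n\times m}$ we have $\ell(A)\le f(A)+\varepsilon$.*

*Proof.* (i) The function $\phi(t):=c_T|\lambda|t^k-c_ft^p+c_f'$ has derivative $t^{k-1}(c_Tk|\lambda|-pc_ft^{p-k})$. This is nonpositive for $t\ge r$, by $p\ge k$ and the first inequality in (2.4). For $|A|_\infty\ge r\ge1$, the bound (2.1) and the second inequality in (2.4) now yield

$$\lambda\cdot T(A)-f(A)\le\phi(|A|_\infty)\le\phi(r)\le\lambda\cdot T(F)-f^{pc}_{d,r}(F),$$

that is, $\ell(A)\le f(A)$. The remaining lattice points are covered by (2.3).

(ii) By (i) we may assume $A\in B_r(0)$. Intersect a cell containing $A$ with $\overline{B_r(0)}$ to obtain a box $R$. Each vertex of $R$ is a lattice point or has an entry $\pm r$, so (i) applies to it. Choose $S$ as in (3.2) for $g=f$. Lemma 3.1, applied to $G\mapsto\ell(G)-S\cdot(G-A)$, provides a vertex $V$ of $R$ with

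$$\ell(A)\le\ell(V)-S\cdot(V-A)\le f(V)-S\cdot(V-A)\le f(A)+\varepsilon.$$

The last step uses (3.2) and $|V-A|\le\sqrt{nm}\,d$. $\square$

*Proof of Theorem A.* On every cell, $\ell-\tilde f_d$ is separately affine, and it is nonpositive at the vertices by Proposition 4.1 (i). Lemma 3.1 gives $\ell\le\tilde f_d$, and hence $\ell\le\tilde f^{pc}_d$. Using (3.1) for $g=\tilde f_d^{pc}$ and the inclusion $\mathcal{N}_{d,r}\subseteq\mathcal{N}_{d,s}$, we obtain

$$\ell(F)\le\tilde f^{pc}_d(F)\le f^{pc}_{d,s}(F)\le f^{pc}_{d,r}(F)=\ell(F).$$

This is (2.5).

By Proposition 4.1 (ii), $\ell-\varepsilon$ is a polyconvex minorant of $f$. Together with (3.1) for $g=f^{pc}$, this shows

$$\ell-\varepsilon\le f^{pc}\ \text{ on }\mathbb{R}^{n\times m},\qquad f^{pc}(F)\le\ell(F).\tag{4.1}$$

Evaluation at $F$ gives (2.6).

Finally, let $\alpha>0$ and $f^{pc}\in C^{1,\alpha}_{loc}(\mathbb{R}^{n\times m})$. Let $E$ be a matrix with one entry $\pm1$ and all other entries zero. Since $\ell$ is affine in the direction $E$, (4.1) and (3.2) give

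$$\begin{aligned}
d\,D\ell(F)\cdot E=\ell(F+dE)-\ell(F)&\le f^{pc}(F+dE)-f^{pc}(F)+\varepsilon\\
&\le d\,Df^{pc}(F)\cdot E+d^{1+\alpha}|f^{pc}|_{C^{1,\alpha}(B_d(F))}+\varepsilon.
\end{aligned}$$

Both signs of $E$ are allowed, so each of the $nm$ entries of $D\ell(F)-Df^{pc}(F)$ has modulus at most $\varepsilon/d+d^\alpha|f^{pc}|_{C^{1,\alpha}(B_d(F))}$. This implies (2.7). $\square$

## 5. A Derivative Estimate in Terms of $f$ Alone

The right-hand side of (2.7) still contains the unknown envelope. We can remove it by translating the optimal discrete decomposition. Translation of decompositions is a familiar device in the regularity theory of envelopes; compare [BKK].

**Proposition 5.1.** *Assume the hypotheses of the first part of Theorem A with $\alpha>0$, and let $f^{pc}$ be differentiable at $F$. Then*

$$|\lambda\cdot DT(F)-Df^{pc}(F)|\le\sqrt{nm}\,(nm+2)\,d^\alpha|f|_{C^{1,\alpha}(B_{r+d}(0))}.$$

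*Proof.* Let $\ell$, $\varepsilon$ and $E$ be as in Section 4, let $(\theta_A)$ be optimal in (2.2), and set $L:=|f|_{C^{1,\alpha}(B_{r+d}(0))}$. By cofactor expansion, $T(A\pm dE)$ is an affine function of $T(A)$. Therefore $\sum\theta_AT(A\pm dE)=T(F\pm dE)$. The polyconvex functions $f^{pc}$ and $\ell$ both lie below $f$ at the lattice points $A\pm dE$, so Jensen's inequality and (3.2) give

$$f^{pc}(F+dE)+\ell(F-dE)\le\sum_{A\in\mathcal{N}_{d,r}}\theta_A\big(f(A+dE)+f(A-dE)\big)\le2\ell(F)+2Ld^{1+\alpha}.$$

Along the line $F+\mathbb{R}E$ the map $T$ is affine, so $f^{pc}$ is convex and $\ell$ is affine there. With (4.1) this yields

$$f^{pc}(F+dE)+\ell(F-dE)\ge2\ell(F)-\varepsilon+d\,\big(Df^{pc}(F)-D\ell(F)\big)\cdot E.$$

Since $\varepsilon\le nm\,Ld^{1+\alpha}$, we conclude that $\big(Df^{pc}(F)-D\ell(F)\big)\cdot E\le(nm+2)Ld^\alpha$ for every choice of $E$. The assertion follows. $\square$
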